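# On the saturation ceiling of gradient descent for Simple Recurrent Neural Networks with finite precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated recurrent networks behave like finite automata, which makes it natural to ask whether training can produce them. Mitarchuk, Emonet, Eyraud and Habrard showed that gradient updates are rounded away in a ball around a strongly saturated Simple Recurrent Network (SRN). In this paper we strengthen this local statement into a sharp bound on entire training runs. With unit roundoff $u$, gradient methods with bounded steps, including clipped SGD and Adam, never raise the saturation level above $2\ln(1/u)+O(1)$. The bound is uniform in the data, the word length and the training time, and it assumes nothing about the weights after initialization. We construct a run that attains it up to $\ln\ln(1/u)+O(1)$. We also show that it fails for unbounded steps and for saturation on a sliding window.

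## 1 Introduction

The capabilities of Recurrent Neural Networks (RNNs) can be studied from two sides. On the side of expressivity, saturation is a central tool: when its activations are pushed to their bounds, an RNN becomes a discrete machine (Weiss et al., 2018; Merrill et al., 2020). On the side of learning it is an obstacle, since it makes gradients vanish (Bengio et al., 1994).

Mitarchuk et al. (2024a) connect the two sides through finite precision. Their Theorem 16 considers an SRN with $h$ neurons whose pre-activations all exceed $\zeta+\eta$ in absolute value. It asserts that the non-zero weights are stationary in a ball of radius at most $\eta/(4+2\sqrt h)$ around this network. The threshold $\zeta$ depends on the largest weight, the smallest non-zero weight and the Lipschitz constant $\rho_L$ of the loss. The authors infer that saturated SRNs cannot be learned with a bounded learning rate. They ask whether $\rho_L$ can be removed, whether the radius can be brought closer to their experiments, and whether saturation on a sliding window would suffice.

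A stationary ball does not by itself tell us where a run can go. Weights close to zero keep moving, growing weights raise the threshold, and a long step may land inside the ball. We address these three difficulties. Our contributions are:

- We prove an explicit ceiling on the saturation of every iterate of a run with bounded steps (Theorem 9). It equals $2\ln(1/u)+O(1)$, and it extends to gated networks and to rounded forward and backward passes.
- We prove that the constant $2$ is optimal, even from initial weights in $[-1,1]$ (Theorem 11).
- We enlarge the stationary region and remove $\rho_L$ for the cross-entropy loss (Proposition 7).
- We show that a single unclipped step can learn a fully saturated SRN, so the inference recalled above needs an additional hypothesis (Proposition 13). We also answer the sliding window question negatively (Proposition 14).

Section 2 fixes the notation and Section 3 treats perturbations of the parameters. Section 4 contains the main theorem and its numerical consequences. Section 5 is about optimality, Section 6 about extensions, and Section 7 discusses limits and related works. Complete proofs are in the appendices.

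## 2 Preliminaries

### 2.1 Elements of Linear Algebra

Concatenation of vectors is written $\oplus$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute value of an entry, and $\|\cdot\|_\diamond$ is the largest $\ell_1$ norm of a row or a column.

### 2.2 Elements of Arithmetic

Floats are binary, with a significand of $p\ge8$ bits, and $u=2^{-p}$. We write $\mathrm{fl}$ for rounding to nearest, with ties to even, and set $m\ominus\Delta=\mathrm{fl}(m-\Delta)$. The distance from a non-zero float $m$ to either of its neighbors lies between $u|m|$ and $2u|m|$. The following standard facts hold for floats $m,m'$ and real numbers $\Delta,x$.

- **(R1)** $|(m\ominus\Delta)-m|\le2|\Delta|$, and $\mathrm{fl}$ is non-decreasing.
- **(R2)** If $|\Delta|<u|m|/2$, then $m\ominus\Delta=m$.
- **(R3)** If $m\ne m'$, then $|m-m'|\ge u\max(|m|,|m'|)$.
- **(R4)** If $|\Delta|>u|m|$, then $m\ominus\Delta\ne m$. Moreover $|\mathrm{fl}(x)-x|\le u|x|$.

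We take the exponent range to be unbounded. Section 4 uses only (R1)–(R3), which survive gradual underflow, so it applies to IEEE formats in the absence of overflow. For 32-bit floats $u=2^{-24}$, and the level of full saturation used by Mitarchuk et al. (2024a) is $J\approx88.72$.

As in the proof of their theorem, we evaluate the network and its gradient over the reals and round the parameter update. Section 6.2 also rounds the two passes.

### 2.3 Elements of Deep Learning

Let $\sigma(x)=1/(1+e^{-x})$. We often use $\sigma(-|x|)\le e^{-|x|}$ and $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$.

**Definition 1 (SRN)** *The parameter vector $\theta$ consists of an encoder $\mathbf M=[\mathbf U\ \mathbf W\ \mathbf b]$ and a decoder $(\mathbf V,\mathbf c)$. A word is a sequence $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$ with $\|\mathbf x_t\|_2\le1$. From a fixed $\mathbf h_0\in[0,1]^h$, the network computes*
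$$\mathbf z_t=\mathbf x_t\oplus\mathbf h_{t-1}\oplus1,\qquad \mathbf a_t=\mathbf M\mathbf z_t,\qquad \mathbf h_t=\sigma(\mathbf a_t),\qquad \mathbf o_t=\mathbf V\mathbf h_t+\mathbf c .$$

The loss on a labeled word is a differentiable function $\ell$ of the logits $\mathbf o_1,\dots,\mathbf o_T$ such that
$$\sum_t\|\partial\ell/\partial\mathbf o_t\|_1\le\rho .$$
This includes many-to-many tasks. For the binary cross-entropy of $\sigma(\mathbf o_T)$ we have $\rho=1$, with or without a stabilizing constant inside the logarithm. The assumption of Mitarchuk et al. (2024a) gives $\rho\le\rho_L/4$.

**Definition 2 (Margin and activity)** *Fix any set $\Omega$ of words containing the training words. The margin and the activity of an encoder are*
$$\mu(\mathbf M)=\inf|\mathbf a_t[i]|,\qquad n(\mathbf M)=\sup\|\mathbf z_t\|_1,$$
*taken over all words of $\Omega$, all times $t$ and all neurons $i$.*

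A $\beta$-saturated SRN thus has margin at least $\beta$. The activity is at most $h+1+\sqrt d$, and at most $h+2$ for one-hot inputs.

A *run* is a sequence of float vectors $\theta_{k+1}=\theta_k\ominus\Delta_k$. We write $g_k$ for the gradient at $\theta_k$, averaged over an arbitrary mini-batch.

**Definition 3 (Regular run)** *Let $A,s>0$ and $0\le q<1$. A run is $(A,s,q)$-regular if, in every coordinate and for every $k$,*
$$|\Delta_k|\le s\qquad\text{and}\qquad|\Delta_k|\le A\max_{j<i\le k}|g_i|+s\,q^{k-j}\quad(0\le j<k).$$

In other words, the steps are bounded and old gradients are forgotten at rate $q$.

**Lemma 4 (Usual optimizers)** *Let the learning rates satisfy $0\le\alpha_k\le\alpha$.*

1. *GD or SGD with steps at most $s$ in each coordinate is $(\alpha,s,0)$-regular. Clipping the gradient at $C$, in norm or by coordinate, ensures this with $s=\alpha C$.*
2. *Heavy-ball momentum $q$ on gradients clipped at $C$ is $(\frac{\alpha}{1-q},\frac{\alpha C}{1-q},q)$-regular.*
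3. *Adam (Kingma & Ba, 2015), without clipping, with $\epsilon>0$ and $\beta_1^2<\beta_2<1$, is regular with*
$$A=\frac\alpha\epsilon,\qquad q=\frac{\beta_1}{\sqrt{\beta_2}},\qquad s=\frac{\alpha(1-\beta_1)}{\sqrt{(1-\beta_2)(1-q^2)}} .$$

The proof is in Appendix A.

## 3 Stability of the Margin to Noise in Parameters

Mitarchuk et al. (2024b) control a perturbed SRN by summing Euclidean errors over time. We instead follow the side of the sigmoid on which each neuron lies, as is done in stable encodings of automata (Omlin & Giles, 1996).

Fix a word and $\beta>0$. A *$\beta$-reference* consists of signs $\varsigma_t\in\{\pm1\}^h$ and states $\bar{\mathbf h}_t\in[0,1]^h$, with $\bar{\mathbf h}_0=\mathbf h_0$, such that $\bar{\mathbf h}_t[i]$ is within $e^{-\beta}$ of $(1+\varsigma_t[i])/2$ for $t\ge1$. We set $\bar{\mathbf z}_t=\mathbf x_t\oplus\bar{\mathbf h}_{t-1}\oplus1$.

**Lemma 5 (Stability)** *Let $\mathbf M'$ be an encoder with $\|\mathbf W'\|_\diamond\le w$. If, for some $\beta$-reference,*
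$$\varsigma_t[i]\,(\mathbf M'\bar{\mathbf z}_t)[i]\ge\beta+we^{-\beta}\quad\text{for all }t,i,\tag{1}$$
*then the pre-activations of $\mathbf M'$ satisfy $\varsigma_t[i]\,\mathbf a'_t[i]\ge\beta$ for all $t,i$. In particular, for any encoder $\mathbf M$,*
$$\mu(\mathbf M)\ge\beta+we^{-\beta}+n(\mathbf M)\,\|\mathbf M'-\mathbf M\|_{\max}\ \Longrightarrow\ \mu(\mathbf M')\ge\beta.\tag{2}$$

The proof is in Appendix B.1.

## 4 Finite Precision SRN and Reachability

We first bound the gradient and describe where it is stationary. We then state the main theorem and apply it to concrete cases.

### 4.1 Back Propagation Through Time

**Lemma 6** *Suppose that $|\mathbf a_t[i]|\ge\beta$ along a word, that $\|\mathbf W\|_\diamond\le w<e^\beta$ and that $\|\mathbf V\|_{\max}\le R$. Then*
$$\|\nabla_{\mathbf M}\ell\|_{\max}\le\frac{\rho R}{e^\beta-w}.$$

**Proposition 7 (Stationary region)** *Consider an SRN with $\|\mathbf W'\|_\diamond\le w<e^\beta$ and $\|\mathbf V'\|_{\max}\le R$, whose encoder $\mathbf M'$ satisfies (1) on every training word. A step of GD or SGD with learning rate at most $\alpha$ leaves unchanged every encoder weight $m$ with*
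$$|m|>\frac{2\alpha\rho R}{u\,(e^\beta-w)}.\tag{3}$$
*Condition (1) holds in particular if, for some encoder $\mathbf M$, every row of $\mathbf M'-\mathbf M$ has Euclidean norm at most $(\mu(\mathbf M)-\beta-we^{-\beta})/\sqrt{h+2}$.*

Both results are proved in Appendix B.1. Weights of size at least $\underline m$ are therefore frozen once the margin exceeds $\ln(w+2\alpha\rho R/(u\underline m))$. In the earlier threshold, the term in $1/u$ carries a factor $h\rho_L$, with $\rho_L=10^7$ for the stabilized cross-entropy. Here that factor is $\rho=1$. The radius is also available to each row separately.

Some bound on the decoder is unavoidable. Multiplying $\mathbf V$ by a constant, while adjusting $\mathbf c$ to preserve the final logit, multiplies the encoder gradient by the same constant.

### 4.2 A Ceiling on Saturation

Proposition 7 says nothing about small weights. The next lemma shows that, although they may move forever, they cannot move far.

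**Lemma 8 (Confinement)** *Let $m_{k+1}=m_k\ominus\Delta_k$ for $0\le k<K$, and let $N=\min(K,1/u)$.*

1. *If $|\Delta_k|\le s$ for all $k$, then $|m_K|\le|m_0|+3sN$.*
2. *If $|\Delta_k|\le\delta+e_k$ with $\delta,e_k\ge0$, then $|m_K-m_0|\le16\delta N+3\sum_ke_k$.*

**Theorem 9 (Saturation ceiling)** *Consider an $(A,s,q)$-regular run of $K\ge1$ steps on any training set. Let $N=\min(K,1/u)$ and $n\ge n(\mathbf M_K)$. Let $R$ and $w$ bound $\|\mathbf V_k\|_{\max}$ and $\|\mathbf W_k\|_\diamond$ for $k<K$, and set*
$$\zeta=\ln\big(1+w+16\,nA\rho RN\big).$$
*Then*
$$\mu(\mathbf M_K)\le\max\{\mu(\mathbf M_0),\zeta\}+2+\frac{3ns}{1-q}.\tag{4}$$
*If the initial parameters lie in $[-R_0,R_0]$, one may always take $R=R_0+3sN$ and $w=hR$.*

The quantity $\zeta$ is the level above which new gradients can no longer displace the encoder appreciably. The last term of (4) pays for the step that crosses this level and for the momentum carried across it. Precision enters $\zeta$ twice: once because small updates are absorbed, and once because absorption caps the decoder.

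The full proof is in Appendix B.2, and it goes as follows. Suppose the final margin is too large, and consider the last iterate whose margin is below a suitable level $\beta>\zeta$. All later encoder gradients are tiny by Lemma 6. By Lemma 8, that iterate is then close to the final one, however many steps separate them. Lemma 5, applied backwards from the final network, shows that its margin was already at least $\beta$.

**Corollary 10** *Fix $h,d,\rho,R_0$.*

1. *For fixed $(A,s,q)$, every regular run satisfies $\mu(\mathbf M_K)\le2\ln\min(K,1/u)+O(1)$.*
2. *For fixed $\alpha$ and $E$, every run of unclipped GD with learning rates at most $\alpha$ and $\sum_k\|\theta_{k+1}-\theta_k\|_2^2\le E$ satisfies $\mu(\mathbf M_K)\le\frac32\ln(1/u)+O(1)$.*

*The constants do not depend on $u$, $K$, the data or the word lengths.*

The hypothesis of the second item follows, for a non-negative training loss $L$, from the usual sufficient decrease condition $L(\theta_{k+1})\le L(\theta_k)-\gamma\|\theta_{k+1}-\theta_k\|_2^2$. One takes $E=L(\theta_0)/\gamma$.

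### 4.3 How high is the ceiling for 32-bit floats?

Take one-hot inputs, the binary cross-entropy, $R_0\le10$ and an initial margin at most $30$. Adam has its default values $\alpha=10^{-3}$, $\beta_1=0.9$, $\beta_2=0.999$ and $\epsilon=10^{-8}$. These give $A=10^5$, $s/(1-q)<0.07304$ and $R<3.7\cdot10^5$. Theorem 9 yields the following upper bounds.

| Optimizer | Final network | $\zeta$ | $3ns/(1-q)$ | Margin |
|---|---|---|---|---|
| SGD, $\alpha\le10^{-2}$, clipped at 1 | $h\le1000$ | 34.9 | 30.1 | 67 |
| Adam | $h\le128$ | 48.7 | 28.5 | 80 |
| Adam | $h\le10^{10}$, activity $\le4$ | 45.2 | 0.9 | 49 |

All three are below $J$, so full saturation is never reached.

The last row covers the networks built from automata by the DFA2SRN algorithm (Mitarchuk et al., 2024a, Section 5). Their encoder entries lie in $\{0,2J,-J,-3J\}$. Along each word there are one-hot states $\bar{\mathbf h}_t$ such that $\mathbf M\bar{\mathbf z}_t$ equals $J$ at the active coordinate of $\bar{\mathbf h}_t$ and is at most $-J$ elsewhere. These states form a $\beta$-reference for every $\beta$. For $h\le10^{10}$, Lemma 5 gives margin at least $J-1$, and hence activity at most $4$. Default Adam therefore reaches none of these networks from the initializations considered.

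### 4.4 How large is the stationary region?

Let $\alpha=\rho=1$. Take any DFA2SRN network with $h\le10^6$, perturb each encoder row by a vector of norm at most $38$, and allow any decoder with $R\le1000$. We have $\|\bar{\mathbf z}_t\|_2=\sqrt3$, $J-38\sqrt3>22.8$ and $w\le3.1\cdot10^8$. Hence (1) holds with $\beta=22$, and the right side of (3) is below $11$. Every encoder weight that was non-zero still exceeds $50$ in absolute value, so it is stationary. The earlier radius is $6.16$ for $h=4$, and below $0.02$ for $h=10^6$.

Mitarchuk et al. (2024a) observe stationarity at a distance above $500$ from their parity network, which has $\|\theta\|_2=10J$ and $\|\mathbf W\|_\diamond=8J$. Scale that network by $19/J$. Then $w=152$ and $R=19$, condition (1) holds with $\beta=18$, and the right side of (3) is below $10$. All non-zero encoder weights are thus stationary at distance $10(J-19)>697$, in agreement with the observation.

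## 5 Optimality of the Ceiling

All results of this section use the binary cross-entropy and are proved in Appendix C.

### 5.1 A run that reaches the ceiling

**Theorem 11** *Fix $\alpha,s>0$. For every small enough $u$ there is a run of SGD on an SRN with eight neurons, with learning rates at most $\alpha$ and steps at most $s$, that starts from parameters in $[-1,1]$ and margin $1$ and reaches margin at least*
$$2\ln(1/u)-\ln\ln(1/u)-O(1)$$
*on the set of all words.*

The construction uses rounding as a ratchet. The output bias lies on a coarser grid than the decoder weights, so an update can move the weights and leave the bias in place. Alternating such updates with corrections of the bias raises the decoder to order $1/u$, and this large decoder in turn drives the encoder.

The other factors in $\zeta$ are needed as well.

**Proposition 12** *Let $n=h+2$, $X=n\alpha R/(8u)\ge e$ and $s>u\ln X$. Freeze the decoder weights at a float $R$, and clip the steps at $s$ in each coordinate. On a suitable training word, GD with learning rate $\alpha$ leads from the zero encoder to a margin above $\ln X-\ln\ln X$.*

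### 5.2 Can the bound on the steps be dropped?

It cannot, because of the exploding gradients described by Pascanu et al. (2013).

**Proposition 13** *There is a one-neuron SRN with parameters in $[-8,8]$ and margin $0$ with the following property. For all $\alpha,\beta>0$, one step of GD with learning rate $\alpha$, on two suitable words, yields an SRN that recognizes $\{a,b\}^*a$ with margin above $\beta$ on all words. For $\alpha=10^{-3}$ and $\beta=J$, words of length $20$ suffice.*

A bounded learning rate alone therefore does not prevent GD from learning a fully saturated SRN.

### 5.3 Can saturation be relaxed to a sliding window?

The relaxation suggested by Mitarchuk et al. (2024a) asks each neuron to saturate once in every window of consecutive times. Already for windows of length two, the reachable level becomes a power of $1/u$.

**Proposition 14** *Let $\alpha\ge96u$. There is a run of full-batch GD with learning rate $\alpha$, on two words with scalar inputs, with initial parameters in $[-1,1]$ and steps at most $\sqrt{6\alpha u}$, that reaches the following state. On each training word, and on each concatenation of training words, every neuron satisfies $|\mathbf a_t[i]|>\sqrt{\alpha/(96u)}$ at one of any two consecutive times.*

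For 32-bit floats and $\alpha=0.1$ this level exceeds $132$, well above $J$.

## 6 Extensions

The proofs for this section are in Appendix D.

### 6.1 Gated networks

For an LSTM or a GRU, let $\mathbf M$ gather the rows of all gates, including the candidate, and take the margin over all their pre-activations. Here $w$ need only bound the $\ell_1$ norms of the recurrent rows.

**Proposition 15** *On words of length at most $T$, from a zero initial state, Theorem 9 holds with $(w,R)$ replaced in $\zeta$ by $(\Lambda w,h\Lambda R)$. One can take $\Lambda=4T^2$ for an LSTM and $\Lambda=5T$ for a GRU.*

### 6.2 Rounding in the forward and backward passes

Suppose now that the pre-activations of an SRN are computed with error at most $\tau$. The states are $\hat h=\mathrm{fl}(\sigma(\hat a))$ and the derivatives are $\mathrm{fl}(\hat h\,\mathrm{fl}(1-\hat h))$. Every operation of the backward pass is rounded, and each entry is accumulated in one running sum. The margin, the activity, $\rho$ and $g_k$ all refer to computed values.

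**Proposition 16** *In this model, Theorem 9 holds after adding $2\tau+\ln128$ to the right side of (4).*

Let $D=d+h+1$ and $Du\le1/2$. A floating-point inner product of length $D$ has error at most $2Du\sum_i|x_iy_i|$ (Higham, 2002, Section 3.1). By Lemma 8 we may take $\tau=2D^2(uR_0+3s)$. The ceiling thus remains $2\ln(1/u)+O(1)$.

## 7 Discussion

We have shown that the largest saturation reachable by gradient methods with bounded steps is $(2+o(1))\ln(1/u)$. This is a statement about parameters. It does not prevent a moderately saturated network from learning a regular language.

Several questions remain. Our two bounds differ by $\ln\ln(1/u)+O(1)$. The run of Theorem 11 chooses its labels and learning rates adversarially, and we do not know whether the constant $3/2$ is optimal under sufficient decrease. Proposition 14 uses real inputs, which the earlier theorem allows, and we have not treated one-hot inputs there. Finally, weight decay, stochastic rounding and the rounding of Adam's moments are outside our analysis.

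**Related works**

Besides Mitarchuk et al. (2024a), the closest result is Theorem 1 of Zamirai et al. (2020). They combine the absorption of updates with a step size condition to keep SGD outside a ball around an interpolating minimizer of a smooth loss. Their radius is of order $u$ times the smallest weight of the minimizer. Theorem 9 rests on the same combination, but it excludes all networks above a given margin and requires neither global smoothness nor a smallest weight. Xia et al. (2022) study stagnation under several rounding modes.

Merrill et al. (2021) argue that norm growth produces approximate saturation in transformers, and Ohno et al. (2023) study the slow training of saturating gates. Prieto et al. (2025) and Barron et al. (2026) describe numerical limits on the margin of the output logits, while our margin concerns hidden units. Liu et al. (2026) identify a growth of features and classifier weights caused by rounding in the loss, whereas the growth in Theorem 11 comes from rounding the update. Karner et al. (2024) and Grohs & Trödler (2026) prove other finite precision limitations for feed-forward networks.

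## A Results on optimizers and finite precision arithmetic

**Proof of Lemma 4.** Let $\tilde g_k$ be the gradient after clipping, if any. In each coordinate $|\tilde g_k|\le|g_k|$, and clipping gives $|\tilde g_k|\le C$. This proves the first item.

For the second item, $\Delta_k=q\Delta_{k-1}+\alpha_k\tilde g_k$ with $\Delta_{-1}=0$. Hence
$$\Delta_k=q^{k-j}\Delta_j+\sum_{j<i\le k}q^{k-i}\alpha_i\tilde g_i .$$
Taking $j=-1$ gives $|\Delta_k|\le s$, and the other inequality follows.

For Adam we use the customary Cauchy–Schwarz argument. In each coordinate,
$$\Delta_k=\alpha_k\frac{\sum_{i=0}^k\pi_ig_i}{\epsilon+\big(\sum_{i=0}^kr_ig_i^2\big)^{1/2}},\qquad \pi_i=\frac{(1-\beta_1)\beta_1^{k-i}}{1-\beta_1^{k+1}},\qquad r_i=\frac{(1-\beta_2)\beta_2^{k-i}}{1-\beta_2^{k+1}}.$$
Fix $0\le j\le k$. Since $\sum_i\pi_i=1$, the terms with $i>j$ contribute at most $(\alpha/\epsilon)\max_{j<i\le k}|g_i|$. The others contribute at most $\alpha(\sum_{i\le j}\pi_i^2/r_i)^{1/2}$, and
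$$\sum_{i\le j}\frac{\pi_i^2}{r_i}\le\frac{(1-\beta_1)^2\,q^{2(k-j)}}{(1-\beta_2)(1-q^2)}\cdot\frac{(1-\beta_2^{k+1})(1-q^{2(k+1)})}{(1-\beta_1^{k+1})^2}.$$
The last fraction is at most $1$, because $(1-x)(1-y)\le(1-\sqrt{xy})^2$ and $\beta_2q^2=\beta_1^2$. These terms thus contribute at most $sq^{k-j}$. The case $j=k$ gives $|\Delta_k|\le s$. ∎

**Proof of Lemma 8.** By (R1) we have $|m_K-m_0|\le2\sum_k|\Delta_k|$. This proves both items when $N=K$. It remains to prove them with $1/u$ in place of $N$.

In the first item, (R2) shows that a step changes $m_k$ only if $|m_k|\le2s/u$. In that case $|m_{k+1}|\le2s/u+2s\le3s/u$. Hence $|m_K|\le\max(|m_0|,3s/u)$.

In the second item, consider only the steps that change the value. Call such a step *small* if $|\Delta_k|\le3\delta$, and *large* otherwise.

A large step has $e_k>2\delta$, so it moves the value by at most $2(\delta+e_k)\le3e_k$. A small step starts from $|m_k|\le6\delta/u$ by (R2), and it ends at $|m_{k+1}|\le6\delta/u+6\delta$.

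If there are small steps, the net displacement from the start of the first to the end of the last is therefore at most $12\delta/u+6\delta\le16\delta/u$. All changes outside this interval are large steps, and together they contribute at most $3\sum_ke_k$. ∎

## B Stability and proof of Theorem 9

### B.1 Stability and gradient bounds

**Proof of Lemma 5.** We argue by induction on $t$. We have
$$\mathbf a'_t=\mathbf M'\bar{\mathbf z}_t+\mathbf W'(\mathbf h'_{t-1}-\bar{\mathbf h}_{t-1}).$$
For $t=1$ the second term is zero. For $t>1$, the induction hypothesis places $\mathbf h'_{t-1}[i]$ and $\bar{\mathbf h}_{t-1}[i]$ within $e^{-\beta}$ of the same endpoint of $[0,1]$. They therefore differ by at most $e^{-\beta}$. Each coordinate of the second term is thus at most $we^{-\beta}$ in absolute value, and (1) gives $\varsigma_t[i]\mathbf a'_t[i]\ge\beta$.

For (2), take as reference the states of $\mathbf M$ and the signs of its pre-activations. This is a $\beta$-reference because $\mu(\mathbf M)\ge\beta$. Condition (1) follows from $\|(\mathbf M'-\mathbf M)\mathbf z_t\|_\infty\le n(\mathbf M)\|\mathbf M'-\mathbf M\|_{\max}$. ∎

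**Proof of Lemma 6.** Let $\boldsymbol\delta_t$ be the total derivative of $\ell$ with respect to $\mathbf a_t$, with $\boldsymbol\delta_{T+1}=0$. Back propagation reads
$$\boldsymbol\delta_t=\mathrm{Diag}(\sigma'(\mathbf a_t))\Big(\mathbf V^\top\frac{\partial\ell}{\partial\mathbf o_t}+\mathbf W^\top\boldsymbol\delta_{t+1}\Big),\qquad\nabla_{\mathbf M}\ell=\sum_t\boldsymbol\delta_t\mathbf z_t^\top.\tag{5}$$
The sum $S=\sum_t\|\boldsymbol\delta_t\|_\infty$ thus satisfies $S\le e^{-\beta}(\rho R+wS)$, that is, $S\le\rho R/(e^\beta-w)$. We conclude with $\|\mathbf z_t\|_\infty\le1$. ∎

**Proof of Proposition 7.** By Lemmas 5 and 6, each encoder update is at most $\alpha\rho R/(e^\beta-w)$. Under (3) this is less than $u|m|/2$, so (R2) applies. For the last claim, take the trajectory of $\mathbf M$ as reference and use the Cauchy–Schwarz inequality with $\|\mathbf z_t\|_2\le\sqrt{h+2}$. ∎

### B.2 Proof of Theorem 9

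The last assertion of the theorem follows from the first item of Lemma 8.

Suppose that (4) fails, and set
$$\beta=\mu(\mathbf M_K)-2-\frac{3ns}{1-q}>\max\{\mu(\mathbf M_0),\zeta\}\ge0 .$$
Let $j\le K$ be the largest index with $\mu(\mathbf M_j)<\beta$. It exists because $\mu(\mathbf M_0)<\beta$, and $j<K$ because $\mu(\mathbf M_K)>\beta$.

For $j<k<K$ we have $\mu(\mathbf M_k)\ge\beta>\zeta$. By Lemma 6, every encoder coordinate of $g_k$ is at most
$$\frac{\rho R}{e^\beta-w}\le\frac1{16nAN}$$
in absolute value. Definition 3 then gives, in every encoder coordinate,
$$|\Delta_k|\le\frac1{16nN}+sq^{k-j}\qquad(j\le k<K).$$
For $k=j$ this only uses $|\Delta_j|\le s$, with the convention $q^0=1$.

We apply the second item of Lemma 8 to these $K-j$ steps and obtain
$$\|\mathbf M_K-\mathbf M_j\|_{\max}\le\frac1n+\frac{3s}{1-q}.$$
Since $we^{-\beta}\le1$, it follows that
$$\beta+we^{-\beta}+n(\mathbf M_K)\|\mathbf M_K-\mathbf M_j\|_{\max}\le\beta+2+\frac{3ns}{1-q}=\mu(\mathbf M_K).$$
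Implication (2), with $\mathbf M=\mathbf M_K$ and $\mathbf M'=\mathbf M_j$, gives $\mu(\mathbf M_j)\ge\beta$. This contradicts the choice of $j$. ∎

### B.3 Proof of Corollary 10

Take $n=h+1+\sqrt d$, so that $\mu(\mathbf M_0)\le nR_0$. In the first item, $R$ and $w$ are $O(N)$, hence $\zeta\le2\ln N+O(1)$.

In the second item, replace $\Delta_k$ by $\theta_k-\theta_{k+1}$. This describes the same run, and by (R1) it is $(2\alpha,\sqrt E,0)$-regular. By (R3), consecutive values $m,m'$ of a parameter satisfy
$$m'^2-m^2\le2\max(|m|,|m'|)\,|m'-m|\le2(m'-m)^2/u .$$
Summing over the run shows that all parameters stay below $R=(R_0^2+2E/u)^{1/2}$ in absolute value. With $w=hR$ we get $\zeta\le\frac32\ln(1/u)+O(1)$. ∎

## C Constructions

Throughout, the derivative of the loss with respect to the final logit $o$ is $\sigma(o)-y$, where $y$ is the label.

### C.1 Proof of Theorem 11

Take $\mathbf h_0=0$. The training set consists of the one-letter word $\mathbf x_1=0$ with each of the two labels. We start with $\mathbf U=0$ and $\mathbf W=0$, and these matrices never receive a gradient.

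The eight biases have a common value $a$, the eight decoder weights have a common value $v$, and the output bias is $-c$. Initially $(a,v,c)=(1,\frac18,1)$. The margin on all words is $|a|$, and the logit is $o=8v\sigma(a)-c$. With $r=\alpha_k(y-\sigma(o))$, one step is
$$a\leftarrow\mathrm{fl}(a+rv\sigma'(a)),\qquad v\leftarrow\mathrm{fl}(v+r\sigma(a)),\qquad c\leftarrow\mathrm{fl}(c-r).$$

**The schedule.** Let $\kappa=\min\{2^{-11},\,s/16,\,\alpha\sigma(-20)/16\}$. Assume $u\le\kappa$ and $128u\ln(1/u)\le s$. Call a state *tight* if $v^2\sigma'(a)\le4a$.

We stop if $a\ge2\ln(1/u)$, or if the state is tight and $v\ge\kappa/u$. Otherwise we choose $r$ as follows.

- (I) If the state is not tight, $r=2ua/(v\sigma'(a))$.
- (II) If it is tight and $c\ge8v$, $r=2uv$.
- (III) If it is tight and $c<8v$, $r=-2uc$.

**Invariants.** We show by induction that
$$c\ge1,\qquad|c-8v|\le\tfrac14,\qquad v\le2\kappa/u,\qquad a\ge2^{-13}.\tag{6}$$
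These hold initially, and they imply $v\ge3/32$ and $c>6v$.

In move (I) we have $0<r<uv/2$, so $v$ and $c$ are unchanged by (R2). The increment of $a$ is $2ua$, so $a$ strictly increases by (R4).

A tight state has $a\ge2^{-12}$. Indeed, otherwise $\sigma'(a)>1/8$ and $v^2\sigma'(a)>2^{-10}>4a$. In moves (II) and (III) we have $|r|\le16uv<16\kappa$. By tightness, the increment of $a$ is at most $64ua$ in absolute value. By (R1), the new value of $a$ is at least $(1-128u)2^{-12}\ge2^{-13}$.

In move (II), $c$ is unchanged because $r<uc/2$. Since $r\sigma(a)>uv$, the weight $v$ strictly increases, by at most $4\kappa$. Thus $c-8v$ decreases but stays above $-32\kappa$, and $v\le\kappa/u+4\kappa\le2\kappa/u$.

In move (III), $c$ strictly increases and $v$ does not increase. Each changes by at most $32\kappa$. The quantity $c-8v$, which was negative, increases by at most $288\kappa<1/4$. This proves (6).

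**The moves are admissible.** In all cases $|r|\le16\kappa$. For (I) and (II) we use the label $1$. Since $o\le8v-c\le1/4$, we have $1-\sigma(o)\ge\sigma(-1/4)$.

For (III) we use the label $0$. Tightness gives $(v\sigma'(a))^2\le4a\sigma'(a)\le4/e$. As $c<8v$ and $a>0$,
$$o>-8v\sigma(-a)\ge-16v\sigma'(a)>-20 .$$

In every case the required learning rate is positive and at most $16\kappa/\sigma(-20)\le\alpha$. The steps are at most $\max\{16\kappa,128u\ln(1/u)\}\le s$.

**Termination.** Each move increases $(c,v,a)$ in lexicographic order. Before stopping, the state lies in a compact subset of $(0,\infty)^3$, which contains finitely many float vectors. The process therefore stops. At that point either $a\ge2\ln(1/u)$, or
$$\frac{e^{-a}}4\le\sigma'(a)\le\frac{4a}{v^2}\le\frac{8u^2\ln(1/u)}{\kappa^2}.$$
In both cases $a\ge2\ln(1/u)-\ln\ln(1/u)-\ln(32/\kappa^2)$. ∎

### C.2 Proof of Proposition 12

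Take $d=1$, $\mathbf h_0=(1,\dots,1)$, output bias $0$, and the single word $x_1=1$ with label $0$. Then $\mathbf z_1$ is the all-ones vector of $\mathbb R^n$. All encoder entries keep a common value $-m\le0$, and the margin on this word is $a=nm$.

The logit is positive, so the increment of $m$ before clipping exceeds $\alpha R\sigma'(a)/2\ge\alpha Re^{-a}/8$. While $a\le\ln X-\ln\ln X$ we have $ae^a\le X$, that is, $\alpha Re^{-a}/8\ge um$. We also have $s>um$. By (R4), $m$ strictly increases.

After the first step $m$ is positive, and only finitely many floats remain in this range. The margin therefore eventually exceeds $\ln X-\ln\ln X$. ∎

### C.3 Proof of Proposition 13

Encode $a$ and $b$ as one-hot vectors and take
$$h_0=\tfrac12,\qquad\mathbf U=(0,0),\qquad W=8,\qquad\mathbf b=-4,\qquad V=2,\qquad c=-1 .$$
All pre-activations and logits are zero. We train on $a^T$ with label $1$ and $b^T$ with label $0$. By (5), $\delta_t=-2^{T-t}/4$ on the first word and $\delta_t=2^{T-t}/4$ on the second.

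In the average of the two gradients, all coordinates cancel except those of $\mathbf U$. After one step,
$$\mathbf U=(Q,-Q),\qquad Q=\mathrm{fl}\big(\alpha(2^T-1)/8\big).$$
Choose $T$ so that $Q>\beta+4$. Since $|8h_{t-1}-4|\le4$, the pre-activation exceeds $\beta$ on the letter $a$ and is below $-\beta$ on the letter $b$. The logit $2h_t-1$ is positive exactly when the last letter read is $a$. For $\alpha=10^{-3}$ and $T=20$ we have $Q>130$. ∎

### C.4 Proof of Proposition 14

Let $\xi=48u/\alpha\le1/2$. We train on the word $(1,\xi)$ with label $1$ and the word $(1,-\xi)$ with label $0$. Take two neurons with $\mathbf U=(m,-m)^\top$ and $\mathbf V=(v,-v)$, all other parameters being zero. Initially $m=v=1$.

The two logits are $\pm o$, where $o=v\tanh(m\xi/2)$. In (5) we have $\boldsymbol\delta_1=0$. The two words have the same $\mathbf h_1$, opposite logit derivatives and opposite $\boldsymbol\delta_2$. Hence $\mathbf W$, $\mathbf b$ and $c$ stay zero, and the form of $\mathbf U$ and $\mathbf V$ is preserved. The increments of $m$ and $v$ before rounding are
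$$I_m=\alpha\,\sigma(-o)\,v\,\xi\,\sigma'(m\xi),\qquad I_v=\tfrac\alpha2\,\sigma(-o)\tanh(m\xi/2).$$

Set $m^*=(2\xi)^{-1/2}=\sqrt{\alpha/(96u)}$, and suppose that $m\le m^*$ and $v\le4m$. Then $o\le1$ and $m\xi\le1$. On $[0,1]$ we have
$$\tfrac14\le\sigma(-x)\le\tfrac12,\qquad\tfrac16\le\sigma'(x)\le\tfrac14,\qquad\tfrac x5\le\tfrac12\tanh\tfrac x2\le\tfrac x4 .$$
Since $\alpha\xi=48u$, it follows that
$$2uv\le I_m\le6uv,\qquad2um\le I_v\le6um .$$
Thus neither weight decreases, and the smaller one strictly increases by (R4). Both steps are at most $24um^*=\sqrt{6\alpha u}$.

The inequality $v\le4m$ is preserved. If $v<3m$, the new value of $v$ is at most $3m+12um\le4m$. If $v\ge3m$, then $m$ is multiplied by at least $(1+6u)(1-u)$, and $v$ by at most $(1+2u)(1+u)$, which is smaller.

There are finitely many pairs of floats in $[1,m^*]\times[1,4m^*]$, so eventually $m>m^*$. As $\mathbf W=0$, the two pre-activations are then $\pm m$ at every occurrence of the input $1$. ∎

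## D Proofs of the extensions

The proof of Theorem 9 uses the architecture only through implication (2) and Lemma 6. It is enough to adapt these two statements.

**Proof of Proposition 15.** Write each gate value as $y=\sigma(a)$, or as $y=\sigma(2a)$ when the unit outputs $\tanh a=2y-1$. In both cases $y$ is within $e^{-|a|}$ of the endpoint given by the sign of $a$, and $|dy/da|\le e^{-|a|}$.

Each pre-activation is the product of a row of $\mathbf M$ with $\mathbf x_t\oplus\mathbf f\oplus1$. Here $\mathbf f\in[-1,1]^h$ is the previous hidden state, possibly multiplied by a reset gate. The activity is defined from these vectors.

We claim that $\mathbf f$ and $\mathbf h_t$, as functions of the preceding gate values in $[0,1]$, are $\Lambda$-Lipschitz for the sup norms.

- An LSTM cell satisfies $c_t=y_fc_{t-1}+y_i(2y_g-1)$, so $|c_t|\le t$. Its Lipschitz constant grows by at most $t+2$ at time $t$, and is therefore at most $3T^2$. The constant of $h_t=y_o\tanh c_t$ is at most $4T^2$.
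- A GRU state satisfies $h_t=(1-y_z)h_{t-1}+y_z(2y_g-1)$. Its constant grows by at most $4$ at each time, and the reset gate adds $1$ to the constant of $\mathbf f$.

The induction of Lemma 5, carried out over the gates in order of evaluation, now proves (2) with $\Lambda w$ in place of $w$.

For the gradient, fix one encoder weight and let $Y$ be the largest absolute derivative of a gate value with respect to it. At margin at least $\beta$, the chain rule gives $Y\le e^{-\beta}(1+\Lambda wY)$. Each logit has derivative at most $hR\Lambda Y$. For $e^\beta>\Lambda w$, the derivative of the loss is therefore at most $\rho h\Lambda R/(e^\beta-\Lambda w)$. ∎

**Proof of Proposition 16.** If $|\hat a|\ge\beta$, then by (R1) the computed state lies in $[0,1]$, within $2e^{-\beta}$ of its endpoint. The proof of (2) thus applies with $we^{-\beta}$ replaced by $2we^{-\beta}+2\tau$. The error $\tau$ is counted once for each of the two networks.

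The computed derivative of the activation is at most $4e^{-\beta}$. By (R1), a rounding at most doubles an absolute value. Also by (R1), a running sum of terms $x_i$ is at most $2\sum_i|x_i|$ in absolute value, whatever the number of terms. Counting the products, the sum and the final multiplication in (5), we get
$$\|\hat{\boldsymbol\delta}_t\|_\infty\le32e^{-\beta}\big(R\,\|\partial\ell/\partial\mathbf o_t\|_1+w\|\hat{\boldsymbol\delta}_{t+1}\|_\infty\big).$$
A rounded product with an entry of $\hat{\mathbf z}_t$ does not increase the absolute value. Accumulation over times and words costs a factor $2$, and so does the division by the batch size. Each computed encoder derivative is therefore at most $128\rho R/(e^\beta-32w)$.

The argument of Appendix B.2 now applies with $\zeta+\ln128$ in place of $\zeta$, and with the additional term $2\tau$. ∎
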